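# Exact Agnostic Sample Compression for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact agnostic sample compression scheme keeps a few examples from an arbitrary labeled sample. From them it reconstructs a function whose empirical loss is no larger than that of any function in a given class. Attias, Hanneke, Kontorovich and Sadigurschi asked whether, under the absolute loss, every class of pseudo-dimension $d$ has such a scheme of size $d$, or at least one of bounded size.

We answer both questions. Every class of pseudo-dimension $d$ has an exact agnostic scheme of size $2^{O(d)}$. Size $d$ does not suffice: for some classes, every scheme of finite size must keep $2d$ examples. When the labels come from a fixed finite set, the optimal worst-case size is within a constant factor of the optimal size for binary classification, and is therefore $O(d^2\log^2 d)$. Finally, among coercive convex functions of the residual, the losses for which finite pseudo-dimension guarantees bounded exact compression are precisely those with finitely many affine pieces.

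The main step is a win-win argument. At each precision, either the sample is varied enough that a few of its points can spell out a description of the optimal function, or it splits into so few cells that improving one cell pays for the rounding error.

## 1 Introduction

A sample compression scheme summarizes a training set by a small number of its examples, from which a predictor for the whole set can be rebuilt. Littlestone and Warmuth (1986) introduced these schemes to prove generalization bounds. Moran and Yehudayoff (2016) showed that every binary class of VC dimension $d$ has a scheme of size $2^{O(d)}$, and Cai et al. (2026) recently obtained size $O(d^2\log^2 d)$. The sample compression conjecture asks for size $O(d)$ (Floyd and Warmuth, 1995; Warmuth, 2003).

In classification, noisy labels cause no further difficulty, because one can compress the examples on which an empirical risk minimizer is correct (David, Moran and Yehudayoff, 2016). In regression the minimizer may be correct on no example at all. Indeed, David et al. showed that under the squared loss even the constant functions have no bounded scheme that attains the optimal empirical loss.

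Most later work therefore allows an additive error $\varepsilon$. Approximate schemes were given by Hanneke, Kontorovich and Sadigurschi (2019) for realizable samples and by Attias, Hanneke, Kontorovich and Sadigurschi (2024) for arbitrary samples. Attias, Hanneke and Ramaswami (2025) derived approximate schemes from binary ones. Zhang, Yang and Wang (2026) obtained size near-linear in the fat-shattering dimension for the squared loss.

The absolute loss behaves differently. Attias et al. (2024) showed that linear regression has an exact scheme of size linear in the dimension under the $\ell_1$ and $\ell_\infty$ losses, and no bounded exact scheme under any other $\ell_p$ loss. They asked whether the result for $\ell_1$ extends to all classes of finite pseudo-dimension. That question is the subject of this paper.

### 1.1 Our Contribution

Formal definitions are in Section 2. We write $d\ge1$ for the pseudo-dimension of a class and $d^*$ for its dual pseudo-dimension. Always $d^*<2^{d+1}$.

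#### 1.1.1 Bounded Compression

Attias et al. ask for a scheme of size $d$. As weaker goals they propose size $O(d)$, or any size independent of the number of examples. We start with the last of these.

*Does every class of finite pseudo-dimension have a bounded exact agnostic compression scheme for the absolute loss?*

> **Theorem 1 (Bounded Compression).** Every class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ of pseudo-dimension $d$ has an exact agnostic compression scheme for the absolute loss of size $O(dd^*)\le 2^{O(d)}$.

The domain is arbitrary, and the functions and labels may be unbounded. The optimal loss need not be attained in $\mathcal F$. To our knowledge, no bound was known for general classes even when $d=1$.

#### 1.1.2 The Size of the Scheme

*Can the size always be taken equal to the pseudo-dimension?*

It cannot, even if an arbitrarily large constant number of extra bits is free.

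> **Theorem 2 (Compression Size vs. Pseudo-Dimension).** For every $d\ge1$ there is a class of $[0,1]$-valued functions of pseudo-dimension $d$ with the following property. Every exact agnostic scheme of finite size for the absolute loss keeps at least $2d$ distinct examples of some sample.

The intermediate goal of size $O(d)$ contains the sample compression conjecture as a special case, and we do not settle it. We do show that the two are equivalent when the label set is fixed and finite. Let $\mathsf{sc}(d)$ be the least $k$ such that every binary class of VC dimension at most $d$ has a compression scheme of size $k$.

> **Theorem 3 (Regression vs. Classification).** Let $\mathcal Y\subset\mathbb R$ be finite with $|\mathcal Y|\ge2$. On samples with labels in $\mathcal Y$, every class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ of pseudo-dimension $d$ has an exact agnostic scheme for the absolute loss of size $O(\mathsf{sc}(d)\log|\mathcal Y|)$. Some class of pseudo-dimension at most $d$ requires size $\mathsf{sc}(d)$.

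Only the labels are restricted here, and the functions may take arbitrary real values. With the bound of Cai et al. (2026), the size is $O(d^2\log^2(2d)\log|\mathcal Y|)$.

#### 1.1.3 Other Losses

The proof of Theorem 1 works for every nonnegative continuous loss with a bounded number of affine pieces. Examples are the quantile, $\varepsilon$-insensitive, hinge and ramp losses. For convex functions of the residual, this condition is also necessary.

> **Theorem 4 (Compressible Losses).** Let $\psi:\mathbb R\to[0,\infty)$ be convex, with $\psi(t)\to\infty$ as $|t|\to\infty$. For the loss $\ell(t,y)=\psi(t-y)$, the following are equivalent.
> 1. $\psi$ is piecewise affine with finitely many pieces.
> 2. Every class of finite pseudo-dimension has an exact agnostic scheme of finite size.
> 3. The class of all real functions on a one-point domain has such a scheme.

The maximum error can be handled by boosting alone (Lemma 8). Consequently, finite pseudo-dimension guarantees bounded exact compression for the $\ell_p$ loss if and only if $p\in\{1,\infty\}$. This extends the dichotomy of Attias et al. (2024) from linear regression to all classes.

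**Organization.** Section 2 contains the definitions, and Section 3 outlines the arguments. Section 4 constructs the schemes, Section 5 proves the impossibility results, and Section 6 lists open questions.

## 2 Basic Definitions

### 2.1 Sample Compression

A *sample* is a nonempty finite sequence $S=((x_i,y_i))_{i=1}^m$ in $\mathcal X\times\mathcal Y$. Given a loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$, put
$$L_S(f)=\sum_{i=1}^m\ell(f(x_i),y_i).$$
The absolute loss is $\ell(t,y)=|t-y|$. A *message from $S$* consists of a tuple of examples of $S$ and a bit string. Its *size* is the sum of their lengths. A *decoder* maps messages to functions in $\mathbb R^{\mathcal X}$.

**Definition (Exact Agnostic Compression).** A class $\mathcal F$ has an exact agnostic scheme of size $k$ if there is a decoder $\rho$ such that every sample $S$ has a message $\mu$ of size at most $k$ with
$$L_S(\rho(\mu))\le\inf_{f\in\mathcal F}L_S(f).$$

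A compression scheme for a binary class is defined similarly. Its decoder outputs binary functions, and it must reproduce all labels of every sample that is consistent with a member of the class. We impose no computational or measurability conditions on decoders.

**Remark.** The tuple may list examples in any order and with repetitions. If only subsequences are allowed, $O(k\log k)$ additional bits restore the tuple. Our messages consist of several parts, each padded to a length fixed in advance. The decoding of a part may depend on the earlier parts.

**Definition (Knots).** A loss has $p\ge1$ knots if for every label $y$ there are numbers $a_1(y),\dots,a_p(y)$ such that $\ell(\cdot,y)$ is affine on every closed interval that has none of them in its interior.

Such a loss is continuous in its first argument. The absolute loss has the single knot $a_1(y)=y$.

### 2.2 Combinatorial Dimensions

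The *subgraph class* of $\mathcal F$ consists of the binary functions $(x,t)\mapsto\mathbf 1[f(x)\ge t]$ on $\mathcal X\times\mathbb R$, for $f\in\mathcal F$. Its VC dimension is the *pseudo-dimension* $d$. The *dual pseudo-dimension* $d^*$ is the VC dimension of the family of sets $\{f\in\mathcal F:f(x)\ge t\}$. Assouad (1983) showed that $d^*<2^{d+1}$.

**Lemma 5.** Neither dimension increases under any of the following operations:

1. replacing $\ge$ by $>$ in the definitions;
2. replacing $\mathcal F$ by $-\mathcal F$;
3. replacing each $f$ by $x\mapsto\phi_x(f(x))$, where the maps $\phi_x:\mathbb R\to\mathbb R$ are nondecreasing and do not depend on $f$;
4. taking the closure of $\mathcal F$ in the topology of pointwise convergence.

*Proof.* A primal or dual shattering involves finitely many functions and finitely many pairs $(x,t)$. The thresholds can therefore be moved so that every comparison is strict and the pattern is unchanged. This proves (1) and (4). Part (2) follows from (1) by complementation. For (3), on a finite set of functions the condition $\phi_x(f(x))\ge t$ is equivalent to $f(x)\ge t'$ for a suitable $t'$. ∎

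## 3 Technical Overview

The decoder cannot be expected to recover an empirical risk minimizer. Consider the functions $(t,t^2)$, $t\in[0,1]$, on a two-point domain. Take $m_1$ copies of the label $1$ at the first point and $m_2\ge m_1$ copies of the label $0$ at the second. The unique minimizer is $t=m_1/(2m_2)$. It takes infinitely many values, while these samples have only finitely many messages of bounded size. So the decoder must sometimes leave the class.

### 3.1 Brackets

Let $h$ be a minimizer. We first transmit functions $u^-,u^+$ such that, at each sample point $x$, the interval $[u^-(x),u^+(x)]$ contains $h(x)$ and has no label of $x$ in its interior. Inside this *bracket* the loss is affine.

The difficulty is that the values of $h$ do not occur in the sample, so they cannot be sent. We use a fact from voting theory that involves only comparisons. Every compact set of vectors contains a constant number of vectors such that each member of the set is matched or exceeded, on almost half of the coordinates, by one of them. This gives a weak learner for the requirement $u^+\ge h$. We then boost and sparsify as in Moran and Yehudayoff (2016).

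### 3.2 Linear Objectives

After rescaling the bracket, we have a $[0,1]$-valued function $h$ and weights $w$ on the sample points. We must transmit a $[0,1]$-valued $g$ with $\langle w,g\rangle\ge\langle w,h\rangle$.

The indicator of some level set $\{h\ge s\}$ satisfies this inequality, but the decoder does not know $s$. Moreover, the level sets need not form a VC class. If $A_1,A_2,\dots$ enumerates the finite subsets of $\mathbb N$, then the functions $4^{-j}(1+\mathbf 1_{A_j})$ form a chain. They have pseudo-dimension one, yet every finite set is a level set of one of them.

We instead round $h$ to precision $2^{-r}$. The rounded function is described by a bounded tuple of sample points and a number of bits linear in $r$. Running over all bit strings gives a finite family of functions, which cuts the sample into *cells*. There are two cases.

- **At least $2^{r/2}$ cells.** The choice of a sample point then carries about $r/2$ bits. A bounded number of points can encode both $r$ and the bit string.
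- **Fewer than $2^{r/2}$ cells.** The $r$-th binary digit of $h$ then contributes $O(2^{-r/2})$ times what can be gained by setting the best single cell to $0$ or $1$.

We transmit the rounding at the last precision of the first kind and improve one cell. The contributions of all later digits form a geometric series, so this one improvement pays for all of them.

Encoding bits by the choice of a subsample is a familiar device on finite domains. Here the cells play the role of the finite domain. To identify the relevant precision we use the first position at which two sequences differ, as in the stepping-up arguments of Erdős, Hajnal and Rado (1965). Replacing a telescoping series by one amplified term resembles the unbiased estimators of Rhee and Glynn (2015).

### 3.3 The Lower Bound

We construct a class of pseudo-dimension one on two points. Its hard samples have two labels at a random and very small distance from each other. Either label alone reveals almost nothing about that distance, so no finite list of guesses approximates the other label well enough. A direct sum of $d$ copies gives Theorem 2. Direct sums have been used to amplify compression lower bounds by Pálvölgyi and Tardos (2020) and by Hanneke, Moran and Waknine (2024).

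## 4 Compression Proofs

### 4.1 Technical Background

We use the standard theorem on $\varepsilon$-approximations.

**Theorem 6 (Talagrand, 1994; Li, Long and Srinivasan, 2001).** There is an absolute integer constant $c_0$ with the following property. Let $\mathcal R$ be a family of sets of VC dimension at most $v$, where $v\ge1$, and let $\nu$ be a finitely supported distribution. Then some tuple of $c_0v$ points from the support of $\nu$ gives every $R\in\mathcal R$ an empirical frequency within $0.01$ of $\nu(R)$.

The next lemma is the argument of Moran and Yehudayoff (2016), with a quantile in place of the majority vote. Hanneke et al. (2019) used medians in a similar way.

**Lemma 7 (Quantile Boosting).** Let $\mathcal G\subseteq\mathcal F$ be finite, and let $P,Q\subset\mathcal X\times\mathbb R$ be finite and nonempty. Suppose that for all distributions $\alpha$ on $P$ and $\beta$ on $Q$, some $g\in\mathcal G$ satisfies
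$$\alpha\{(x,t):g(x)\ge t\}\ge0.4\qquad\text{and}\qquad\beta\{(x,t):g(x)>t\}\le0.1.$$
Put $N=c_0d^*$. Then there are $g_1,\dots,g_N\in\mathcal G$ such that the $\lceil N/4\rceil$-th largest value $u(x)$ among $g_1(x),\dots,g_N(x)$ satisfies
$$u(x)\ge t\ \text{ for all }(x,t)\in P,\qquad u(x)\le t\ \text{ for all }(x,t)\in Q.$$

*Proof.* Consider the finite game in which one player picks $g\in\mathcal G$ and the other picks a pair in the disjoint union of $P$ and $Q$. The first player receives $\mathbf 1[g(x)\ge t]-0.4$ on $P$, and $0.1-\mathbf 1[g(x)>t]$ on $Q$. By assumption, every mixed strategy of the second player has a response with nonnegative payoff. The minimax theorem gives a distribution on $\mathcal G$ under which $\Pr[g(x)\ge t]\ge0.4$ for every pair in $P$, and $\Pr[g(x)>t]\le0.1$ for every pair in $Q$.

Apply Theorem 6 to this distribution and the sets $\{g\in\mathcal G:g(x)\ge t\}$. Since $\mathcal G$ is finite, the sets defined by strict inequalities are among them. For a pair in $P$, at least $0.39N$ of the resulting functions have $g_j(x)\ge t$. For a pair in $Q$, at most $0.11N$ have $g_j(x)>t$. Both conclusions follow. ∎

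**Making the class compact.** Suppose the loss has $p$ knots. Let $t_-$ and $t_+$ be the smallest and largest of the numbers $a_j(y_i)$ over the sample. Each is specified by one example and an index $j$, and we send both at the start of the message.

Each $\ell(\cdot,y_i)$ is nonnegative and affine on $[t_+,\infty)$, so it is nondecreasing there. Likewise it is nonincreasing on $(-\infty,t_-]$. Hence clipping to $[t_-,t_+]$ does not increase $L_S$. We replace $\mathcal F$ by the closure of its clipped version, which the decoder can determine. This class is compact by Tychonoff's theorem, and its dimensions are at most $d$ and $d^*$ by Lemma 5. It contains a minimizer $h$ of $L_S$, and $L_S(h)$ is at most the infimum over the original class.

The same reduction applies to the maximum error, with $t_-$ and $t_+$ the extreme labels.

**Lemma 8 (Maximum Error).** Every class of pseudo-dimension $d$ has an exact agnostic scheme of size $O(dd^*)$ for the objective $\max_i|f(x_i)-y_i|$.

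*Proof.* Make $\mathcal F$ compact, and let $\eta$ be the optimal maximum error on $S$. For every tuple $R$ of $2c_0d$ examples, fix a function $g_R\in\mathcal F$ that minimizes the maximum error on $R$. Let $\mathcal G$ consist of the functions $g_R$ with $R$ drawn from $S$. Put $P=\{(x_i,y_i-\eta)\}_i$ and $Q=\{(x_i,y_i+\eta)\}_i$.

Given $\alpha$ and $\beta$, apply Theorem 6 to each, and let $R$ list the corresponding examples. The error of $g_R$ on $R$ is at most $\eta$. So the two probabilities in Lemma 7 are at least $0.99$ and at most $0.01$. The lemma yields a function with error at most $\eta$ on all of $S$, described by $c_0d^*$ tuples $R$. ∎

In particular, we recover the bound of Moran and Yehudayoff: a binary class of VC dimension at most $d$ and dual VC dimension at most $d^*$ has a scheme of size $O(dd^*)$.

### 4.2 Brackets

For finite sets, the following lemma is a case of results on approximately dominating sets in elections (Bourneuf, Charbit and Thomassé, 2025; Charikar, Ramakrishnan and Wang, 2025). We recall the sampling proof and extend it to compact sets.

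**Lemma 9 (Dominating Sets).** There is an absolute constant $c_1$ such that every nonempty compact $V\subset\mathbb R^n$ contains vectors $g^1,\dots,g^{c_1}$ with the following property. For every $v\in V$ there is $j$ such that $g^j_i\ge v_i$ for at least $0.45n$ indices $i$.

*Proof.* Let $M(g,v)$ be the fraction of indices $i$ with $g_i\ge v_i$. Assume first that $V$ is finite. Since $M(g,v)+M(v,g)\ge1$, every distribution $\pi$ on $V$ has $\mathbb E_{g,v\sim\pi}M(g,v)\ge1/2$. By the minimax theorem, some $\pi$ satisfies $\mathbb E_{g\sim\pi}M(g,v)\ge1/2$ for all $v\in V$.

Draw $g^1,\dots,g^{c_1}$ independently from $\pi$, and set
$$\Delta_i=\sup_t\Bigl|\tfrac1{c_1}\bigl|\{j:g^j_i\ge t\}\bigr|-\Pr_{g\sim\pi}[g_i\ge t]\Bigr|.$$
The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) gives $\mathbb E\Delta_i=O(c_1^{-1/2})$. For a large enough constant $c_1$, some draw therefore has $\frac1n\sum_i\Delta_i\le0.05$. For this draw, $\frac1{c_1}\sum_jM(g^j,v)\ge0.45$ for every $v\in V$.

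Now let $V$ be compact. For each $v\in V$, the tuples in $V^{c_1}$ that work for $v$ form a closed set. By the finite case, any finitely many of these sets intersect. Hence they all do. ∎

Let $A$ be the set of domain points that occur in $S$. A *knot of $S$* is a pair $(x_i,t)$ with $t\in\{t_-,t_+,a_1(y_i),\dots,a_p(y_i)\}$. It is specified by one example and $O(\log(p+1))$ bits.

**Definition (Bracket).** A pair $u^-,u^+\in\mathbb R^{\mathcal X}$ is a bracket for $h$ on $S$ if $u^-\le h\le u^+$ on $A$, and no knot $(x,t)$ of $S$ satisfies $u^-(x)<t<u^+(x)$.

**Lemma 10 (Transmitting a Bracket).** Let $\mathcal F\subseteq[t_-,t_+]^{\mathcal X}$ be compact. There is a decoder such that, for every $S$ and every $h\in\mathcal F$, some message from $S$ of size $O(dd^*\log(p+1))$ decodes to a bracket for $h$ on $S$.

*Proof.* Put $n=c_0d$. For $R\in(\mathcal X\times\mathbb R)^n$ define the compact set
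$$\mathcal F_R=\{f\in\mathcal F:f(x)\le t\text{ for every }(x,t)\text{ in }R\}.$$
For each $T\in\mathcal X^n$ and each $R$ with $\mathcal F_R\neq\emptyset$, apply Lemma 9 to the restriction of $\mathcal F_R$ to $T$. Fix functions $g_{T,R,1},\dots,g_{T,R,c_1}\in\mathcal F_R$ whose restrictions are the resulting vectors. These choices do not depend on $S$ or $h$.

Given $S$ and $h$, put
$$P=\{(x,h(x)):x\in A\},\qquad Q=\{\text{knots }(x,t)\text{ of }S\text{ with }t\ge h(x)\}.$$
The set $Q$ is nonempty because it contains the pairs $(x,t_+)$. Also $h\in\mathcal F_R$ for every $R\in Q^n$. Let $\mathcal G$ consist of the functions $g_{T,R,j}$ with $T\in A^n$ and $R\in Q^n$.

We check the hypothesis of Lemma 7. Given $\alpha$, apply Theorem 6 to the sets $\{(x,t):f(x)\ge t\}$, and let $T$ list the domain points of the resulting tuple. Given $\beta$, apply it to the sets $\{(x,t):f(x)>t\}$, and call the resulting tuple $R$. Since $h\in\mathcal F_R$, some $g=g_{T,R,j}$ satisfies $g\ge h$ on at least $0.45n$ entries of $T$. Thus $\alpha\{g(x)\ge t\}\ge0.44$. Since $g\in\mathcal F_R$, we also have $\beta\{g(x)>t\}\le0.01$.

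Lemma 7 now gives a function $u^+$ with $u^+\ge h$ on $A$ and $u^+(x)\le t$ for all $(x,t)\in Q$. It is described by $c_0d^*$ triples $(T,R,j)$, each consisting of $n$ sample points, $n$ knots and $O(1)$ bits. The values of $h$ are not part of the description.

The same construction for $-\mathcal F$ gives $u^-\le h$ on $A$, with $u^-(x)\ge t$ for every knot $(x,t)$ that has $t\le h(x)$. The pair $u^-,u^+$ is a bracket. ∎

### 4.3 Main Lemma: Linear Objectives

For a finite $A\subseteq\mathcal X$ and $w\in\mathbb R^A$, write $\langle w,f\rangle=\sum_{x\in A}w(x)f(x)$. For $C\subseteq A$, write $w(C)=\sum_{x\in C}w(x)$.

**Lemma 11 (Main Lemma).** Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ have dimensions at most $d$ and $d^*$, and put $\kappa=\min\{\mathsf{sc}(d),dd^*\}$. There is a decoder with outputs in $[0,1]^{\mathcal X}$ that has the following property. For every nonempty finite $A\subseteq\mathcal X$, every $w\in\mathbb R^A$ and every $h\in\mathcal F$, some message of $O(\kappa)$ points of $A$ and $O(\kappa)$ bits decodes to a function $g$ with
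$$\langle w,g\rangle\ge\langle w,h\rangle.$$

We first set up three tools.

**Rounding.** For $r\ge0$ let $\mathbb G_r=\{0,2^{-r},2\cdot2^{-r},\dots,1\}$. Round $t\in[0,1]$ to $\mathbb G_r$ away from the midpoint:
$$[t]_r=\begin{cases}2^{-r}\lfloor2^rt\rfloor&t<1/2,\\2^{-r}\lceil2^rt\rceil&t\ge1/2.\end{cases}$$
This map is nondecreasing, and $[t]_r\to t$ as $r\to\infty$. It also has the following properties.

- **(R1)** $[t]_r<1/2$ if and only if $t<1/2$.
- **(R2)** $[[t]_j]_r=[t]_r$ whenever $r\le j$.
- **(R3)** For $j\ge1$, the difference $[t]_j-[t]_{j-1}$ lies in $\{0,2^{-j}\}$ if $t<1/2$, and in $\{0,-2^{-j}\}$ otherwise.

Write $h_r(x)=[h(x)]_r$.

**Claim 1.** There are an integer $k=O(\kappa)$ and maps
$$D_r:\mathcal X^k\times\{0,1\}^{k(r+1)}\to\mathbb G_r^{\mathcal X},\qquad r\ge0,$$
such that for all $A$, $h$ and $r$, some $T\in A^k$ and some string $b$ satisfy $D_r(T,b)=h_r$ on $A$.

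*Proof.* Consider the binary functions $(x,v)\mapsto\mathbf 1[[f(x)]_r\ge v]$ on $\mathcal X\times(\mathbb G_r\setminus\{0\})$, for $f\in\mathcal F$. By Lemma 5, their VC dimension is at most $d$ and their dual VC dimension is at most $d^*$. So they have a compression scheme of size $k_0=O(\kappa)$, where $k_0\ge1$ does not depend on $r$.

Compress the labeling of $A\times(\mathbb G_r\setminus\{0\})$ given by $h$. Each retained example consists of a point of $A$, $r$ bits for $v$, and one label bit. The side information and the two lengths take at most $3k_0$ further bits. So $k=4k_0$ suffices. At $x$, the decoder outputs $2^{-r}$ times the number of $v$ for which $(x,v)$ is reconstructed as $1$. On invalid inputs it outputs the zero function. ∎

**Signatures and cells.** For $T\in\mathcal X^k$ and $r\ge0$, define the *signature*
$$\sigma_{T,r}(x)=\bigl(D_j(T,b)(x)\bigr)_{0\le j\le r,\ b\in\{0,1\}^{k(j+1)}}.$$
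It lies in a finite product $\Omega_r$ of grids, which does not depend on $T$. Since $|\mathbb G_j|\le2^{j+1}$,
$$\log_2|\Omega_r|\le(r+1)^2\,2^{k(r+1)}\le2^{(k+2)(r+1)}.\tag{1}$$
A *$(T,r)$-cell* is a fiber of $\sigma_{T,r}$. The partition into cells becomes finer as $r$ grows. Let $\mathrm{split}_T(x,x')$ be the least $r$ with $\sigma_{T,r}(x)\ne\sigma_{T,r}(x')$, or $\infty$ if there is none.

The next claim lets us name a cell without naming its level.

**Claim 2.** Let $C$ be the intersection of $A$ with a $(T,j)$-cell, and suppose that $\emptyset\ne C\ne A$. Then there are $x,x'\in A$ such that $s=\mathrm{split}_T(x,x')$ is finite and the $(T,s)$-cell of $x$ meets $A$ exactly in $C$.

*Proof.* Take any $x\in C$, and choose $x'\in A\setminus C$ to maximize $s=\mathrm{split}_T(x,x')$. Then $s\le j$, so the $(T,s)$-cell of $x$ contains $C$. Every point of $A\setminus C$ splits from $x$ at a level at most $s$, so it lies outside this cell. ∎

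**Encoding bits by points.** Put $\tau_r=\lceil2^{r/2}\rceil$ and $q=8k+16$. Let $\mathcal M$ be the set of pairs $(r,b)$ with $r\ge0$ and $b\in\{0,1\}^{k(r+1)}$.

**Claim 3.** For every $s\ge0$ there is a map $H_s:\Omega_s^q\to\mathcal M$ with the following property. For every $(r,b)\in\mathcal M$ with $r\ge\max\{s,1\}$, and every $B\subseteq\Omega_s$ with $|B|=\tau_r$, some tuple in $B^q$ is mapped to $(r,b)$.

*Proof.* Choose the values of $H_s$ independently, giving $(r,b)$ probability $2^{-(k+1)(r+1)}$. These probabilities sum to $\sum_{r\ge0}2^{-(r+1)}=1$.

Fix $r\ge\max\{s,1\}$ and write $\tau=\tau_r$. Then $\tau\ge2$ and $\tau^4\ge2^{r+1}$. So each pair $(r,b)$ has probability at least $\tau^{-4k-4}$. For given $b$ and $B$, the probability that no tuple in $B^q$ is mapped to $(r,b)$ is at most
$$\exp(-\tau^{q-4k-4})=\exp(-\tau^{4k+12})\le2^{-8\tau^{4k+9}}.$$
By (1) and $s\le r$, we have $\log_2|\Omega_s|\le\tau^{4k+8}$. Hence the number of choices of $b$ and $B$ is at most
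$$2^{k(r+1)}|\Omega_s|^\tau\le2^{2\tau^{4k+9}}.$$
The probability of a failure at level $r$ is therefore at most $2^{-6\tau^{4k+9}}\le2^{-(r+1)}$. The sum of these bounds over $r\ge1$ is $1/2$, so a suitable map exists. ∎

The maps $D_r$ and $H_s$ are fixed once and are known to the decoder.

*Proof of Lemma 11.* Fix $A$, $w$ and $h$. For each $j\ge0$, use Claim 1 to choose $T_j\in A^k$ and $b_j$ with $D_j(T_j,b_j)=h_j$ on $A$. Let $\mathcal P_j$ be the partition of $A$ into its nonempty intersections with the $(T_j,j)$-cells.

Call a level $j\ge6$ *rich* if $|\mathcal P_j|\ge\tau_j$. There are finitely many rich levels, because $|\mathcal P_j|\le|A|$. Let $r$ be the largest one, or let $r=5$ if there is none.

*Step 1: transmitting $h_r$.* If $r=5$, send $T_5$ and the $6k$ bits of $b_5$.

Otherwise, write $T=T_r$. Among the pairs $x,x'\in A$ with $\mathrm{split}_T(x,x')\le r$, choose one with the largest split, and call this split $s$. Such pairs exist because $|\mathcal P_r|\ge2$. Any two points in different parts of $\mathcal P_r$ split at a level at most $s$. Hence $\sigma_{T,s}$ takes at least $\tau_r$ values on $A$. By Claim 3, there are $z_1,\dots,z_q\in A$ with
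$$H_s\bigl(\sigma_{T,s}(z_1),\dots,\sigma_{T,s}(z_q)\bigr)=(r,b_r).$$
Send $T,x,x',z_1,\dots,z_q$. The decoder recovers $s$ from $T,x,x'$, and then recovers $(r,b_r)$.

One bit distinguishes the two cases. In both, the decoder obtains $g_0=D_r(T_r,b_r)$, which equals $h_r$ on $A$.

*Step 2: bounding the rounding error.* Let $j>r$ and $C\in\mathcal P_j$. On $A$, the function $h_j$ is a coordinate of $\sigma_{T_j,j}$, so it is constant on $C$. By (R2), so are $h_{j-1}$ and $h_r$. By (R1), either $h<1/2$ throughout $C$, or $h\ge1/2$ throughout $C$. Call $C$ *low* or *high* accordingly, and set
$$\gamma(C)=\begin{cases}w(C)&C\text{ is low},\\-w(C)&C\text{ is high}.\end{cases}$$
Let $\Gamma$ be the maximum of $0$ and all the numbers $\gamma(C)$, over $j>r$ and $C\in\mathcal P_j$. The maximum exists because $A$ has finitely many subsets.

By (R3), each part of $\mathcal P_j$ contributes at most $2^{-j}\Gamma$ to $\langle w,h_j-h_{j-1}\rangle$. No level $j>r$ is rich, so $|\mathcal P_j|<2^{j/2}$. Therefore
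$$\langle w,h\rangle-\langle w,h_r\rangle=\sum_{j>r}\langle w,h_j-h_{j-1}\rangle\le\Gamma\sum_{j\ge6}2^{-j/2}\le\frac\Gamma2.\tag{2}$$

*Step 3: improving one cell.* If $\Gamma=0$, then (2) shows that $g=g_0$ works. Otherwise choose $j>r$ and $C\in\mathcal P_j$ with $\gamma(C)=\Gamma$. We transmit a set $C'\subseteq\mathcal X$ with $C'\cap A=C$. If $C=A$, a flag indicates $C'=\mathcal X$. If not, we send $T_j$ and the two points from Claim 2. One more bit says whether $C$ is low or high.

Let $g=g_0$ outside $C'$. On $C'$, let $g=1$ if $C$ is low and $g=0$ if $C$ is high. Write $c$ for the constant value of $h_r$ on $C$. By (R1),
$$\langle w,g\rangle-\langle w,h_r\rangle=\begin{cases}\Gamma(1-c)\ge\Gamma/2&C\text{ is low},\\\Gamma c\ge\Gamma/2&C\text{ is high}.\end{cases}$$
Together with (2), this gives $\langle w,g\rangle\ge\langle w,h\rangle$. The message has at most $2k+q+4=10k+20$ points and $6k+O(1)$ bits. ∎

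### 4.4 Proof of Theorems 1 and 3

Theorem 1 is the case of the absolute loss in the following statement.

**Theorem 12.** For every loss with $p$ knots, every class of pseudo-dimension $d$ has an exact agnostic scheme of size $O(dd^*\log(p+1))$.

*Proof.* Make $\mathcal F$ compact as in Section 4.1, and let $h$ minimize $L_S$. Use Lemma 10 to send a bracket $u^-,u^+$ for $h$.

Where $u^-(x)<u^+(x)$, define $\phi_x(t)$ by clipping
$$\frac{t-u^-(x)}{u^+(x)-u^-(x)}$$
to $[0,1]$. Elsewhere put $\phi_x=0$. Write $f'(x)=\phi_x(f(x))$. The decoder can determine the class $\mathcal F'=\{f':f\in\mathcal F\}$, and its dimensions are at most $d$ and $d^*$ by Lemma 5. On $A$ we have $h=u^-+(u^+-u^-)h'$.

For each example $(x_i,y_i)$, the function $\ell(\cdot,y_i)$ is affine on $[u^-(x_i),u^+(x_i)]$. So there are $K\in\mathbb R$ and $w\in\mathbb R^A$ such that
$$L_S\bigl(u^-+(u^+-u^-)g\bigr)=K-\langle w,g\rangle\qquad\text{for all }g\in[0,1]^{\mathcal X}.$$
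Apply Lemma 11 to $\mathcal F'$, $w$ and $h'$, sending each point of $A$ as an example that contains it. The decoder obtains $g$ and outputs $u^-+(u^+-u^-)g$. The loss of this function is
$$K-\langle w,g\rangle\le K-\langle w,h'\rangle=L_S(h).\qquad∎$$

*Proof of Theorem 3.* Only the transmission of the bracket changes. Clip to $[\min\mathcal Y,\max\mathcal Y]$, take the closure, and let $h$ be a minimizer. The binary functions $(x,y)\mapsto\mathbf 1[f(x)\ge y]$ on $\mathcal X\times\mathcal Y$ have VC dimension at most $d$. Compress the labeling of $A\times\mathcal Y$ given by $h$ with a scheme of size $\mathsf{sc}(d)$. Each retained pair and its label cost one example of $S$ and $O(\log|\mathcal Y|)$ bits.

Let $u^-(x)$ be the largest $y\in\mathcal Y$ for which $(x,y)$ is reconstructed as $1$, or $\min\mathcal Y$ if there is none. Let $u^+(x)$ be the next element of $\mathcal Y$, or $u^-(x)$ if there is none. On $A$, this interval contains $h(x)$ and has no label in its interior. Now continue as in the proof of Theorem 12, where Lemma 11 adds $O(\mathsf{sc}(d))$ to the size.

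For the lower bound, identify $0$ and $1$ with two elements of $\mathcal Y$. A binary class then has pseudo-dimension equal to its VC dimension. An exact agnostic scheme has zero loss on realizable samples, so rounding its output gives a binary scheme of the same size. ∎

## 5 Impossibility Proofs

### 5.1 Proof of Theorem 2

**The class.** Put $\theta=1/(100d)$. For a finite or infinite binary word $\omega$, let $\pi(\omega)=\sum_j\omega_j\theta^j$. For a finite word $v$, define a function on $\{0,1\}$ by
$$f_v(0)=\pi(v0111\cdots),\qquad f_v(1)=\pi(v1000\cdots).$$
The intervals $(f_v(0),f_v(1))$ are the gaps of the Cantor set $\pi(\{0,1\}^{\mathbb N})$. They are pairwise disjoint, so the functions $f_v$ form a chain in the pointwise order. Their pseudo-dimension is therefore one.

Let $\mathcal X=[d]\times\{0,1\}$. Let $\mathcal F$ consist of all functions $(i,e)\mapsto f_{v_i}(e)$, for arbitrary finite words $v_1,\dots,v_d$. A set shattered by the subgraph class has at most one element over each block $\{i\}\times\{0,1\}$. One element per block can be shattered, because the words are chosen independently. So $\mathcal F$ has pseudo-dimension $d$.

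**A random sample.** Fix a scheme of finite size $k$ and a large integer $L$. Independently for each $i\in[d]$, choose $J_i$ uniformly from $[L]$, and then a uniform word $v_i$ of length $J_i-1$. For $e\in\{0,1\}$, extend $v_ie$ by independent uniform bits to a word $\omega_{i,e}$ of length $L$. Put $y_{i,e}=\pi(\omega_{i,e})$. The sample $S$ contains $\theta^{-J_i}$ copies of each example $((i,e),y_{i,e})$. It has exactly $2d$ distinct examples.

Since $\sum_{j>J}\theta^j\le2\theta^{J+1}$, we have
$$|f_{v_i}(e)-y_{i,e}|\le2\theta^{J_i+1},\qquad\bigl|y_{i,1}-y_{i,0}-\theta^{J_i}\bigr|\le0.02\,\theta^{J_i}.$$
The first inequality gives $\inf_{\mathcal F}L_S\le4d\theta=0.04$. Any $g$ with $L_S(g)\le0.04$ satisfies $|g(i,e)-y_{i,e}|\le0.04\,\theta^{J_i}$. By the second inequality, it then satisfies
$$|g(i,e)-y_{i,1-e}|\in\bigl[0.9\,\theta^{J_i},\ 1.1\,\theta^{J_i}\bigr]\qquad\text{for all }i,e.\tag{3}$$
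These intervals are disjoint for different values of $J_i$. So whenever (3) holds, $g$ and $y_{i,1-e}$ determine $J_i$.

**No example can be omitted.** The *shape* of a message is its bit string together with the sequence of domain points of its examples. The number $M$ of shapes of size at most $k$ is finite and does not depend on $L$.

Fix a shape that omits some point $(i,e)$, and let $g$ be the function decoded from the message of that shape. Condition on all blocks other than $i$. Then $g$ is a function of $\omega=\omega_{i,1-e}$ alone. By (3), there is a function $\varphi:\{0,1\}^L\to[L]$ such that $L_S(g)\le0.04$ implies $\varphi(\omega)=J_i$.

For every word $z$ and every $j$, we have $\Pr[\omega=z,\ J_i=j]\le2^{1-L}/L$. Hence
$$\Pr[\varphi(\omega)=J_i]=\sum_{z\in\{0,1\}^L}\Pr[\omega=z,\ J_i=\varphi(z)]\le\frac2L.$$
Take $L>2M$ and apply a union bound over the shapes. With positive probability, every message of size at most $k$ that omits one of the $2d$ distinct examples decodes to a function with loss greater than $0.04$. On such a sample, the scheme must keep all of them. ∎

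### 5.2 Proof of Theorem 4

Theorem 12 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. To prove $3\Rightarrow1$, suppose that (1) fails. Then the derivative of $\psi$ takes infinitely many values on the set where it exists. After reflecting the real line if necessary, infinitely many of these values are positive.

Fix $N$, and choose $t_1<\dots<t_N$ with $0<\psi'(t_1)<\dots<\psi'(t_N)$. Choose $y>0$ so large that $\psi$ is strictly decreasing on $(-\infty,t_N-y+1]$. Let $-s_i$ be a subgradient of $\psi$ at $t_i-y$. Then $s_1\ge\dots\ge s_N>0$, so the numbers $\lambda_i=\psi'(t_i)/s_i$ are positive and distinct. Consider the concave function
$$\Psi(\lambda)=\min_t\bigl(\psi(t)+\lambda\psi(t-y)\bigr),\qquad\lambda>0.$$
At $\lambda_i$ the minimum is attained by $t_i$. So $\Psi$ has a supporting line of slope $\psi(t_i-y)$ at $\lambda_i$, and these $N$ slopes are distinct.

Suppose there is a scheme of size $k$. On samples whose labels are all $0$ or $y$, it has at most $M$ possible outputs, where $M$ depends only on $k$. Every positive rational $\lambda$ is the ratio of the two multiplicities in some such sample. Hence $\Psi$ agrees with a minimum of at most $M$ affine functions on the positive rationals, and by continuity on all of $(0,\infty)$.

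Such a function has at most $M-1$ corners, and at most $M$ different slopes elsewhere. Therefore $N\le2M-1$. This is a contradiction, because $N$ was arbitrary. ∎

## 6 Open Questions

The dual dimension is needed only to transmit the bracket. Lemma 11 already has polynomial cost, by the bound of Cai et al. (2026).

**Open Question 1.** Can a bracket be transmitted with $O(\mathsf{sc}(O(d)))$ examples and bits when the labels are arbitrary real numbers?

A positive answer would make the $O(d)$ version of the question of Attias et al. equivalent to the sample compression conjecture, with no restriction on the labels.

Theorem 2 shows that regression can cost two examples per dimension, even with free bounded side information.

**Open Question 2.** Is there a family of real-valued classes for which the number of examples that must be kept is superlinear in the pseudo-dimension?

Finally, our decoder relies on compactness and on very large tables, whereas the exact scheme for linear regression is efficient.

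**Open Question 3.** Which nonlinear classes have bounded exact agnostic schemes that can be computed in polynomial time, given an oracle for empirical risk minimization?

## References

- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- I. Attias, S. Hanneke, A. Kontorovich and M. Sadigurschi. Agnostic sample compression schemes for regression. *ICML*, 2024. arXiv:1810.01864.
- I. Attias, S. Hanneke and A. Ramaswami. Sample compression scheme reductions. *ALT*, 2025. arXiv:2410.13012.
- R. Bourneuf, P. Charbit and S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. Preprint, 2025.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- M. Charikar, P. Ramakrishnan and K. Wang. Approximately dominating sets in elections. Preprint, 2025.
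- O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 1956.
- P. Erdős, A. Hajnal and R. Rado. Partition relations for cardinal numbers. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1965.
- S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- S. Hanneke, A. Kontorovich and M. Sadigurschi. Sample compression for real-valued learners. *ALT*, 2019.
- S. Hanneke, S. Moran and T. Waknine. List sample compression and uniform convergence. *COLT*, 2024.
- Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.
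- N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- D. Pálvölgyi and G. Tardos. Unlabeled compression schemes exceeding the VC-dimension. *Discrete Applied Mathematics*, 2020.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.
- M. K. Warmuth. Compressing to VC dimension many points. *COLT*, 2003.
- G. Zhang, Z. Yang and X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
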